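# Optimal Convergence Speed of Fixed-Weight Consensus with Interference in Uniform-Power Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the average consensus iteration can converge when its messages must be scheduled around interference. The $n$ nodes are uniformly random on a $d$-dimensional torus. They transmit at equal power in the interference-limited physical model, with power-law path loss of exponent greater than $d$. Each node stores one real number, and one update matrix, designed from the node positions, is used in every iteration. For disk graphs with or without sparse long links, the known convergence times are polynomial in $n$. We ask two questions: (a) What is the smallest number of time slots over all topologies and weights? (b) What is lost by requiring symmetric or nonnegative weights? We show that the optimum is $\Theta(\log^2 n)$ slots in every fixed dimension, asymptotically almost surely. It is attained, with exact averaging, by an asymmetric matrix with negative entries and polynomially large transients. For polynomially small error, the optimum over symmetric weights is $\Theta(n)$ if $d\le 2$ and $\Theta(n^{2/d}(\log n)^{3/2-1/d})$ if $d\ge3$. Over nonnegative weights it is $n^{1/d}$ up to logarithmic factors.

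## I. Introduction

### A. Motivation

The average consensus algorithm lets a network compute the mean of its measurements by repeating one linear update. Its speed is usually measured in iterations, and can be improved by choosing the topology and the weights, which need not be positive [2], [3]. In a wireless network, however, an iteration lasts as long as the schedule that delivers its messages.

Vanka, Haenggi and Gupta [1] accounted for this through the *slot mixing time*: the number of iterations times the length of the shortest schedule. They studied the natural random walk on a disk graph of radius $r=\omega((\log n/n)^{1/d})$. For polynomially small error they obtained

$$T_{\rm slots}=\Theta(nr^{d-2}\log n),\tag{1}$$

and the same law with $r^\gamma$ in place of $r$ when every node also has links of length $\Theta(r^\gamma)$, $0<\gamma<1$. At best, (1) is of order $n\log n$ for $d\le2$, and it is $\omega(n^{2/d}(\log n)^{2-2/d})$ for $d\ge3$. These results concern two families of designs. They leave open how small the slot mixing time can be.

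To see why other designs might do better, tile the network with cubes of side $s$ and let one node per cube talk to the surrounding cubes. This takes a constant number of slots, whatever $s$ is. Doing so at every dyadic scale joins any two nodes by $O(\log n)$ hops, using $O(\log n)$ slots per iteration. The resulting graph has narrow bottlenecks, so a random walk with uniform equilibrium cannot mix quickly on it. We will show that a fixed matrix with signed entries can, and that no other topology does better in the scaling sense.

Hierarchies are familiar when links and weights may change over time. Examples are gathering and distributing along a tree (see [4]), hierarchical averaging [5], and aggregation in $O(\log n)$ slots with power control [6]. Such protocols do not repeat one update, and our lower bound does not apply to them. Fixed matrices that average exactly are known on de Bruijn graphs [7], without interference constraints.

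The closest precedent for our lower bound is due to Dinitz, Elkin and Solomon [8]. For equally spaced points on a line, they found the tradeoff between the depth and the total length of a spanning tree. Our tradeoff has the same shape, but concerns schedule length and holds in every dimension. The tension between rate and latency in wireless aggregation is also discussed in [9].

### B. Main Contributions

We keep the node placement, communication model and performance measure of [1], and optimize over the update matrix. The design may use all node positions, and the cost of computing and distributing it is not counted. The following statements hold asymptotically almost surely.

- **Real weights.** For any error below $1/4$, including zero, the optimal slot mixing time is $\Theta(\log^2n)$ in every fixed dimension (Theorem 17). This follows from a description of the feasible pairs of iteration count and schedule length (Theorem 16).
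- **Symmetric weights.** For polynomially small error, the optimum is $\Theta(n)$ if $d\le2$ and $\Theta(n^{2/d}(\log n)^{3/2-1/d})$ if $d\ge3$, whether or not negative entries are allowed (Theorem 23).
- **Nonnegative weights.** For polynomially small error, the optimum is $n^{1/d}$ up to logarithmic factors, which we do not determine (Theorem 23).

Thus long links reduce the polynomial time in (1) to a polylogarithmic one, provided the weights are both asymmetric and signed. We also show that the shortest schedule that strongly connects the network has $\Theta(\sqrt{\log n})$ slots in this model.

Section II collects notation and standard facts, and Section III formulates the problem. Section IV treats real weights. Section V treats symmetric and nonnegative weights, and Section VI concludes.

## II. Definitions and Notation

*1) Matrices:* We write $\mathbf 1$ for the all-ones vector and $A=\mathbf 1\mathbf 1^{\rm T}/n$. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, and $\|\cdot\|_2$ is the spectral norm.

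*2) Asymptotic notation:* Logarithms are natural. The letters $c,C$ denote positive constants whose values may change. These and all implied constants depend only on the fixed parameters $d,\alpha,\beta,\delta$ introduced below. A property holds asymptotically almost surely (a.a.s.) if its probability tends to one as $n\to\infty$. We take $n$ large throughout and put $\tau=\lceil\sqrt{\log n}\,\rceil$.

For $k,T\ge1$, define

$$\psi(k,T)=\min(k,T)\,\log\Big(1+\frac{\max(k,T)}{\min(k,T)}\Big).$$

This function is nondecreasing in each argument, and $\psi(2k,2T)=2\psi(k,T)$. Since $\log(1+x)\le\sqrt x$,

$$\psi(k,T)\le\sqrt{kT}.\tag{2}$$

*3) Standard inequalities:* See, e.g., [10].

**Fact 1** (Chernoff bounds). A binomial variable $X$ with mean $\mu$ satisfies $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$.

**Fact 2** (Efron–Stein inequality). Let $\phi$ be a real function on $\{1,\dots,M\}^d$ with mean $\bar\phi$. For an axis-parallel row $L$, let $\bar\phi_L$ be its mean on $L$. Then, with $L$ ranging over the rows in all $d$ directions,

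$$\sum_Q(\phi(Q)-\bar\phi)^2\le\sum_L\sum_{Q\in L}(\phi(Q)-\bar\phi_L)^2 .$$

## III. Problem Formulation

### A. Average Consensus and Mixing Time

Node $i$ holds a real number $z_i(t)$, and the nodes iterate

$$z(t+1)=Wz(t)$$

with a fixed real matrix $W=[w_{ij}]$. The goal is the mean $\bar z$ of the entries of $z(0)$. The *message-passing graph* $G(W)$ has a directed link $j\to i$ whenever $i\ne j$ and $w_{ij}\ne0$.

**Definition 3** (Mixing time). For $\epsilon\ge0$, $T_{\rm mix}(\epsilon;W)$ is the least $k$ such that $\frac12\|W^t-A\|_1\le\epsilon$ for all $t\ge k$. It is infinite if there is no such $k$.

For a doubly stochastic matrix this is the usual total variation mixing time.

### B. Network Model

The positions $x_1,\dots,x_n$ are independent and uniform on the unit $d$-dimensional torus. We write $\|x-y\|$ for the torus distance and $b(x,R)$ for an open ball.

The *cells of level $j$* are the $2^{jd}$ dyadic cubes of side $2^{-j}$. Two cells of one level *touch* if their closures meet, and are *adjacent* if they share a face. A cell touches itself.

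Let $J$ be the largest integer with $\nu:=n2^{-Jd}\ge16\log n$. We call the cells of level $J$ *boxes*. Let $J_*$ be the smallest integer with $n2^{-J_*d}\le2^{-\tau}$. Then $J$ and $\nu$ are $\Theta(\log n)$, and $J_*-J=O(\tau)$.

Let $f_i\in[0,1/2]$ be the distance from the first coordinate of $x_i$ to the nearest integer, so that $|f_i-f_j|\le\|x_i-x_j\|$. Put $g=f-Af$.

**Fact 4.** A.a.s., every box has between $\nu/2$ and $2\nu$ nodes, every cell of level $J_*$ has at most $2\tau$ nodes, and $\|g\|_2^2\ge n/50$.

*Proof:* By Fact 1, each of the at most $n$ boxes fails with probability at most $2n^{-2}$. With $p=2^{-J_*d}$, the second claim fails with probability at most $p^{-1}(np)^{2\tau+1}\le n4^{-\tau^2}\to0$. The third follows from the law of large numbers, since $f_i$ has variance $1/48$. ∎

### C. Communication Model

We use the physical model [11] in the form adopted in [1]. There is one frequency band, all powers are equal, and there is no noise or fading. The path-loss exponent $\alpha>d$ and the threshold $\beta>0$ are fixed.

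In a slot, a set $\mathcal S$ of nodes transmits. A node $j\notin\mathcal S$ receives the value of $i\in\mathcal S$, with negligible quantization error, if and only if

$$\|x_j-x_i\|^{-\alpha}\ \ge\ \beta\sum_{l\in\mathcal S\setminus\{i\}}\|x_j-x_l\|^{-\alpha}.\tag{3}$$

A schedule is a sequence of such sets. It *constructs* a graph if every link is received in at least one slot. We write $T^*(W)$ for the length of the shortest schedule that constructs $G(W)$.

### D. Quantifying the Effective Speed of Convergence

**Definition 5** (Slot mixing time [1]). $T_{\rm slots}(\epsilon;W)=T_{\rm mix}(\epsilon;W)\,T^*(W)$. It is infinite whenever the mixing time is.

We minimize this quantity over $W$. Each lower bound below holds on a single event of probability $1-o(1)$, simultaneously for all matrices considered.

## IV. Convergence in Networks with Real Weights

### A. Characterizing the Number of Iterations

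We first relate iterations to hop counts, in both directions.

**Proposition 6.** If $\epsilon<1/4$ and $T_{\rm mix}(\epsilon;W)\le k$, then every node has an outgoing link in $G(W)$, and some node $o$ can be reached from every node in at most $2k$ hops.

*Proof:* Each column of $W^k$ has at most $2\epsilon n<n/2$ zeros. Hence every node reaches more than $n/2$ nodes within $k$ hops, which gives the first claim. By double counting, some node $o$ is reached from more than $n/2$ nodes within $k$ hops. Every node reaches one of those nodes within $k$ hops. ∎

**Definition 7** (Cluster tree). A cluster tree on a set of nodes is a partition of that set into *clusters*, arranged as a rooted tree, in which every cluster with children has at least two nodes. Each cluster has a designated *head*. The head of the root is the *leader*. The *links* of the tree go from each node to the other members of its cluster, and from each head to all members of the parent and child clusters.

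In the next construction, a head estimates the average over its subtree. The other members store whatever is needed to conserve the sum, much like the surplus variables of [12]. This lets the gathering and distributing phases of a tree algorithm run together, without a clock or extra memory.

**Proposition 8.** Given a cluster tree of height $h$ on all $n$ nodes, there is a matrix $W$ that uses only its links and satisfies $W^t=A$ for all $t\ge2h+1$. Moreover, $\|W^t\|_\infty\le3n(4h+3)$ for all $t$.

*Proof:* For a cluster $v$, let $\pi(v)$ be its parent, with $\pi(v)=v$ at the root. Sums over $u$ run over the children of $v$. Let $a_v$ be the value of the head of $v$, and $m_v$ the sum of the values in $v$. Let $n_v$ be the number of nodes in the subtree of $v$, and $S_v$ the sum of their values. A superscript $+$ denotes the next iteration.

Put $F_v=n_v(a_v-a_{\pi(v)})$ and define

$$m_v^+=m_v-F_v+\sum_uF_u,\qquad a_v^+=\frac1{n_v}\Big(m_v-F_v+\sum_un_ua_u\Big).\tag{4}$$

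The head takes the value $a_v^+$, and every other member takes $(m_v^+-a_v^+)/(|v|-1)$. A one-node cluster has no children and has $n_v=1$, so for it the two formulas agree. Thus (4) defines a fixed linear update that uses only the links of the tree.

Summing the first formula over a subtree gives $S_v^+=S_v-F_v$. Since $F_v=0$ at the root, the total is conserved. Let $e_v=S_v-n_va_v$. From $S_v=m_v+\sum_uS_u$ we obtain

$$e_v^+=\sum_ue_u,\qquad S_v^+=e_v+n_va_{\pi(v)}.\tag{5}$$

The first identity shows that all $e_v(t)$ vanish for $t\ge h+1$. For such $t$ the leader holds $\bar z$, and the second identity reads $a_v(t+1)=a_{\pi(v)}(t)$. Hence for $t\ge2h+1$ every cluster has $a_v=\bar z$ and $S_v=n_v\bar z$, and therefore $m_v=|v|\bar z$. The members other than the head have a common value, which must also be $\bar z$.

For the norm bound, let $\|z(0)\|_\infty\le1$. Then $|e_v|\le2n_v$ initially, and (5) preserves this bound. The averages $y_v=S_v/n_v$ satisfy

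$$y_v^+=y_{\pi(v)}-e_{\pi(v)}/n_{\pi(v)}+e_v/n_v,$$

and $y_v=\bar z$ at the root. Induction on depth gives $|y_v|\le4h+1$ at all times. Hence $|a_v|\le4h+3$ and $|m_v|\le2n(4h+1)$, which proves the bound. ∎

### B. Interference-Limited Topology Formation

We begin with lower bounds on the schedule length, and then construct matching schedules.

**Definition 9** (Reach and chain). In a directed graph on the nodes, the *reach* $\ell_u$ is the length of the longest link leaving $u$, or zero if there is none. A *chain* is a sequence $u_1,\dots,u_m$ of distinct nodes of positive reach such that $\|x_{u_j}-x_{u_i}\|\le5\ell_{u_i}$ whenever $i<j$.

Put $\kappa=1+6^\alpha/\beta$. The second claim below is a form of the area argument of Gupta and Kumar [11].

**Proposition 10.** If a graph is constructed in $T$ slots, then every chain has at most $\kappa T$ nodes, and $\sum_u\ell_u^d\le\kappa d^{d/2}T$.

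*Proof:* Assign each node $u$ of positive reach to a slot in which its longest link is received. Any sender within $5\ell_u$ of $u$ is within $6\ell_u$ of that link's receiver. By (3), the slot has at most $\kappa$ such senders, counting $u$.

Apply this to the earliest member of a chain assigned to a given slot. At most $\kappa$ members are assigned to that slot, which proves the first claim.

Next consider the balls $b(x_u,\ell_u/2)$ of the nodes assigned to one slot. Among those containing a given point, let $u$ have the largest reach. All their centers lie within $\ell_u$ of $u$, so there are at most $\kappa$ of them. The volumes therefore sum to at most $\kappa$. Each ball contains a cube of side $\ell_u/\sqrt d\le1/2$, and summing over the slots completes the proof. ∎

The next result is the main step of the converse. Its proof passes to smaller and smaller balls, and at each step either moves many hops away from the destination or lengthens a chain.

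**Proposition 11.** Suppose every ball of radius $r_0\le1/4$ contains a node. Suppose a graph is constructed in $T\ge1$ slots, and every node reaches a node $o$ in at most $H\ge1$ hops. Then

$$\log\frac1{4r_0}\le4(\kappa+2)\,\psi(H,T).$$

*Proof:* Put $q=\lceil H/T\rceil$, $p=\lceil T/H\rceil$ and $\Lambda=8pq$. At least one of $p,q$ equals $1$. The *depth* of a node is its hop distance to $o$.

A *state* consists of a ball $B=b(x,R)$ with $R\le1/4$, an integer $D\ge1$, and a chain $u_1,\dots,u_m$, such that:

1. every node in $B$ has depth at least $D$;
2. for each $i$, the node $u_i$ is outside $B$, and all of $B$ is within $5\ell_{u_i}$ of $u_i$.

Start with a ball of radius $1/4$ that avoids $o$, with $D=1$ and the empty chain. We show that from any state we can pass to a state of radius $R/\Lambda$ in which either $D$ has grown by $q$, or $m$ has grown by $p$, the other being unchanged.

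Place disjoint balls $B_0,\dots,B_p$ of radius $R/\Lambda$ inside $b(x,R/2)$, along a diameter. They fit because $2(p+1)R/\Lambda\le R/2$.

*Case 1: for some $a\ge1$, all nodes in $B_a$ have depth at least $D+q$.* Replace $B$ by $B_a$ and $D$ by $D+q$.

If Case 1 fails, each $B_a$ with $a\ge1$ contains a node $y_a$ of depth at most $D+q-1$. A shortest path from $y_a$ to $o$ reaches depth $D-1$ within $q$ hops. By condition 1, it leaves $B$ within $q$ hops.

*Case 2: Case 1 fails and $q=1$.* Then $\ell_{y_a}\ge R/2$ for every $a$. Append $y_1,\dots,y_p$ to the chain and replace $B$ by $B_0$. The new nodes lie in the old ball, so by condition 2 they are distinct from the earlier ones and close enough to them. The new nodes avoid $B_0$, and they and $B_0$ lie in a set of diameter $R\le2\ell_{y_a}$. We therefore have a state.

*Case 3: Case 1 fails and $q\ge2$.* Then $p=1$. Follow the path from $y_1$ until it first leaves $b(x,3R/4)$. It covers distance at least $R/4$ in at most $q$ hops. Hence some node $u$ in $b(x,3R/4)$ has

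$$\ell_u\ge R/(4q)=2R/\Lambda.$$

Append $u$ to the chain, as condition 2 permits. Replace $B$ by an open ball of radius $R/\Lambda$ with $x_u$ on its boundary. This ball avoids $u$ and lies within $R/(4q)\le\ell_u$ of $u$, so it is contained in the old ball. We again have a state.

Perform $N=\lfloor\log(1/(4r_0))/\log\Lambda\rfloor$ steps. The final ball contains a node, so $D\le H$. Proposition 10 gives $m\le\kappa T$. Consequently

$$N\le H/q+\kappa T/p\le(\kappa+1)\min(H,T).$$

With $\rho=\max(H,T)/\min(H,T)$, we have $\Lambda=8\lceil\rho\rceil\le(1+\rho)^4$. The result follows from $\log(1/(4r_0))\le(N+1)\log\Lambda$. ∎

A second obstruction comes from small scales. Exponentially spaced nodes are known to be difficult to schedule with uniform power [13], and a random network contains a long sequence of this kind.

**Proposition 12.** A.a.s., every graph in which all nodes have positive reach needs at least $c\sqrt{\log n}$ slots.

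*Proof:* Use the cells of side $s$ with $1\le ns^d<2^d$. Put $m=\lfloor\sqrt{\log n/(4d)}\rfloor$ and $r_a=4^{-a}s/2$. Call a cell with center $y$ *special* if each shell

$$U_a=\{x:r_a\le\|x-y\|<2r_a\},\qquad a=1,\dots,m,$$

contains exactly one node $u_a$, and the cell contains no other node.

In a special cell, every other node of the network is at distance at least $r_a/2$ from $u_a$, so $\ell_{u_a}\ge r_a/2$. The nodes $u_{a+1},\dots,u_m$ are within $5r_a/2$ of $u_a$. Thus $u_1,\dots,u_m$ is a chain, and at least $m/\kappa$ slots are needed.

It remains to find a special cell. For a Poisson process of intensity $n$, the cells are special independently, each with probability

$$e^{-ns^d}\prod_{a=1}^mn|U_a|\ \ge\ \exp\big(-dm^2\log2-O(m)\big)\ \ge\ n^{-1/2}.$$

The probability that none is special is at most $\exp(-\sqrt n/2^d)$. Conditioning on exactly $n$ points gives our model, and multiplies this bound by $O(\sqrt n)$. ∎

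For the upper bounds we use the standard lattice schedule, as in [1], [11].

**Proposition 13.** Fix a level and mark at most $m$ nodes in each of its cells. In $Cm$ slots, every marked node can be received by all other nodes in the cells touching its own.

*Proof:* Let $s$ be the side of the cells, and let $\theta\ge4$ be a power of two. Color the cells by their integer coordinates modulo $\theta$. Give $m$ slots to each color, and let the marked nodes of each cell of that color transmit in turn. If $1/s\le\theta$, each slot has at most one sender and we are done.

Otherwise, fix a sender and an intended receiver. They are at most $2\sqrt d\,s$ apart. The other active cells lie at cyclic $\ell_\infty$ distances $\theta l$, $l\ge1$, from the sender's cell, measured in cells. At most $2d(3l)^{d-1}$ of them correspond to each $l$. Their senders are at least $(\theta l-2)s\ge\theta ls/2$ from the receiver. In particular, the receiver is silent. The ratio of interference to signal is at most

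$$(4\sqrt d/\theta)^\alpha\sum_{l\ge1}2d(3l)^{d-1}l^{-\alpha}.$$

Since $\alpha>d$, this is at most $1/\beta$ for a large enough constant $\theta$. ∎

To *attach* one cluster tree to another is to make the root of the first a child of the root of the second. This is allowed if the second root has at least two nodes. The only new links go from each of the two leaders to the other root cluster.

**Proposition 14.** A.a.s., the nodes of each box can be arranged in a cluster tree of height $O(\tau)$ whose root has at least two nodes, so that the links of all these trees are constructed in $O(\tau)$ slots in total.

*Proof:* Assume the conclusions of Fact 4. We build a tree in every nonempty cell of levels $J_*,J_*-1,\dots,J$. Its root will have at least two nodes whenever the cell does.

At level $J_*$, the nodes of a cell form one cluster. By Proposition 13, this takes $O(\tau)$ slots.

At each later level, consider a cell and its $2^d$ subcells. If some subcell has at least two nodes, attach the trees of the other nonempty subcells to its tree. Otherwise every node of the cell is the leader of a one-node tree, and we merge these nodes into one cluster.

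In both cases, each new link goes from the leader of a subcell to a node in a touching subcell. A level therefore costs $O(1)$ slots, and it adds at most one to the height. There are $J_*-J=O(\tau)$ such levels. ∎

**Proposition 15.** There is a constant $C_0\ge3$ such that a.a.s. the following holds. For every integer $1\le\sigma\le J$, with $P=\lceil J/\sigma\rceil$, there are matrices $W_1,W_2$ with

$$T_{\rm mix}(0;W_1)\le3P,\qquad T^*(W_1)\le C_0P2^{\sigma d},$$

$$T_{\rm mix}(0;W_2)\le C_0P2^{\sigma},\qquad T^*(W_2)\le C_0(\tau+P).$$

*Proof:* We pass through the levels $J,J-\sigma,J-2\sigma,\dots,0$ in $P$ stages, the last of which may span fewer than $\sigma$ levels. In each stage, a coarse cell is a grid of subcells with at most $2^\sigma$ per side, and we join the trees of those subcells. All roots involved have at least two nodes.

For $W_1$, start by making each box one cluster, which takes $O(\log n)$ slots. In each stage, attach the trees within a coarse cell directly to one of them. This adds at most one to the height. It costs $O(2^{\sigma d})$ slots, by Proposition 13 applied to the coarse cells with the leaders of the subcells marked.

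For $W_2$, start with the trees of Proposition 14. The grid of subcells has a spanning tree of height at most $d2^\sigma$ whose edges join adjacent subcells. In each stage, attach the cluster trees along it, working from its leaves to its root. This adds at most $d2^\sigma$ to the height. It costs $O(1)$ slots, by Proposition 13 applied to the subcells.

Now apply Proposition 8. The initial $O(\log n)$ slots for $W_1$ and the initial height $O(\tau)$ for $W_2$ are absorbed in the stated bounds, because $P2^\sigma\ge J=\Theta(\log n)$. ∎

### C. Rate of Convergence

*1) Slot mixing time:* The preceding bounds describe which iteration counts and schedule lengths can be achieved together.

**Theorem 16.** In the model of Section III there are constants $c,C$ such that a.a.s., for all integers $k,T\ge1$:

(a) If $T_{\rm mix}(\epsilon;W)\le k$ and $T^*(W)\le T$ for some real matrix $W$ and some $\epsilon<1/4$, then $T\ge c\sqrt{\log n}$ and $\psi(k,T)\ge c\log n$.

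(b) If $T\ge C\sqrt{\log n}$ and $\psi(k,T)\ge C\log n$, then some real matrix $W$ has $T_{\rm mix}(0;W)\le k$ and $T^*(W)\le T$.

*Proof:* (a) The first bound follows from Propositions 6 and 12. Every ball of radius $r_0=2\sqrt d\,2^{-J}$ contains a box, and hence a node. Propositions 6 and 11 then give $\psi(2k,T)=\Omega(\log n)$. Finally, $\psi(2k,T)\le2\psi(k,T)$.

(b) Put $\lambda=\min(k,T)$ and $\rho=\max(k,T)/\lambda$, and take $C$ large compared with $C_0$.

If $\lambda<2C_0$, then $\lambda=k$ and $1+T\ge1+\rho\ge n^{C/(2C_0)}$. Hence $T\ge n$, and we use $W=A$ with one sender per slot.

Otherwise put $P_0=\lfloor\lambda/(2C_0)\rfloor\ge\lambda/(4C_0)$ and $\sigma=\lceil J/P_0\rceil$. Then $P=\lceil J/\sigma\rceil\le P_0$, so $C_0P\le\lambda/2$. We claim that

$$C_0P2^{\sigma d}\le\lambda\rho=\max(k,T).$$

If $\sigma=1$, the left side is $C_0J2^d$, while $\lambda\rho\ge\psi(k,T)\ge C\log n$. If $\sigma\ge2$, then $\sigma\le2J/P_0\le8C_0J/\lambda$, and so

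$$2^{\sigma d}\le e^{(C\log n)/\lambda}\le1+\rho\le2\rho.$$

The claim follows in both cases.

If $k\le T$, the matrix $W_1$ of Proposition 15 now meets both requirements. If $T<k$, the matrix $W_2$ does, since $C_0\tau\le T/2$. ∎

Our main result follows.

**Theorem 17.** Fix $d\ge1$, $\alpha>d$ and $\beta>0$. In the model of Section III, a.a.s., for every $0\le\epsilon<1/4$,

$$c\log^2n\ \le\ \min_{W\in\mathbb R^{n\times n}}T_{\rm slots}(\epsilon;W)\ \le\ C\log^2n .$$

*Proof:* Theorem 16(a) and (2) give $T_{\rm mix}T^*\ge\psi(T_{\rm mix},T^*)^2=\Omega(\log^2n)$. For the upper bound, take $W_1$ in Proposition 15 with $\sigma=1$. ∎

*2) Choice of schedule length:* Let $\rho$ be the ratio of the larger of $T_{\rm mix}$ and $T^*$ to the smaller. Theorem 16(a) gives

$$T_{\rm slots}\ge\frac{c\rho}{\log^2(1+\rho)}\log^2n .$$

Every order-optimal design thus has bounded $\rho$, and uses $\Theta(\log n)$ iterations of $\Theta(\log n)$ slots each. By Proposition 6 it also has a link of length $\Omega(1/\log n)$. Long links are therefore necessary in every dimension.

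If only connectivity is required, the schedule can be shorter.

**Corollary 18.** In the model of Section III, a.a.s. the shortest schedule that constructs a strongly connected graph has $\Theta(\sqrt{\log n})$ slots.

*Proof:* The lower bound is Proposition 12. For the upper bound, take $W_2$ with $\sigma=J$. A power of $W_2$ equals $A$, so $G(W_2)$ is strongly connected. ∎

For random nodes on an interval, Avin *et al.* [14] proved the bounds $\Omega(\log\log n)$ and $O(\log n)$. A logarithmic requirement has also been reported for signal-to-interference graphs ([15]; see the discussion in [9]). Corollary 18 shows that this requirement does not extend to the present model, where the path loss is a pure power law at all distances and the schedule may depend on the positions.

*3) Effect of finite precision:* Suppose $\|z(0)\|_\infty\le1$ and each node rounds its value to within $\eta$ before every iteration of (4). By linearity and Proposition 8, the error at each node after $2h+1$ iterations is at most $3n(4h+3)(2h+1)\eta$. The values stay polynomially bounded. Hence $O(\log n)$ bits per message suffice for polynomially small error.

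## V. Convergence in Networks with Symmetric or Nonnegative Weights

In this section all matrices satisfy $W\mathbf 1=\mathbf 1$ and $\mathbf 1^{\rm T}W=\mathbf 1^{\rm T}$, which are necessary for $W^t\to A$. As in [1], we take $\epsilon=n^{-\delta}$ for a fixed $\delta>0$.

### A. Scaling of the Spectral Gap

For symmetric $W$, let $\mu_2$ be the largest eigenvalue on $\mathbf 1^\perp$. Geometric test functions are a standard way to bound $1-\mu_2$ from above [16]. The following version allows weights of either sign.

**Proposition 19.** A.a.s., every symmetric $W$ with finite mixing time satisfies

$$1-\mu_2\le C\,(T^*(W)/n)^{\min(1,2/d)}.$$

*Proof:* Every eigenvalue $\mu$ on $\mathbf 1^\perp$ satisfies

$$|\mu|^{T_{\rm mix}}\le2\epsilon<1,\tag{6}$$

so $\|W\|_2=1$. Let $f$ be as in Section III-B. For real $s<t$, define

$$X_{st}=\{i:f_i\le s<t\le f_i+\ell_i\},\qquad Y_{st}=\{j:f_j-\ell_j\le s<t\le f_j\}.$$

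If $w_{ij}\ne0$, symmetry gives $|f_i-f_j|\le\min(\ell_i,\ell_j)$. For such a pair, $f_i\le s<t\le f_j$ holds exactly when $i\in X_{st}$ and $j\in Y_{st}$. Therefore

$$\begin{aligned}f^{\rm T}(I-W)f&=\sum_{i,j:\,f_i<f_j}w_{ij}(f_j-f_i)^2=2\iint_{s<t}\mathbf 1_{X_{st}}^{\rm T}W\mathbf 1_{Y_{st}}\,ds\,dt\\&\le\iint_{s<t}\big(|X_{st}|+|Y_{st}|\big)\,ds\,dt=\sum_i\ell_i^2 .\end{aligned}$$

The left side equals $g^{\rm T}(I-W)g$. By Fact 4, $1-\mu_2\le(50/n)\sum_i\ell_i^2$. Now apply Proposition 10, using $\ell_i^2\le\ell_i$ if $d=1$, and $\frac1n\sum\ell_i^2\le(\frac1n\sum\ell_i^d)^{2/d}$ if $d\ge2$. ∎

This bound is attained at the shortest possible order of schedule length.

**Proposition 20.** A.a.s., there is a symmetric, nonnegative, positive semidefinite $W$ with $T^*(W)=O(\tau)$ and $1-\mu_2\ge c(\tau/n)^{2/d}$.

*Proof:* *Sparse tiles.* Choose $M=2^j$ with $\tau\le n/M^d<2^d\tau$, and call the cells of level $j$ *tiles*. Each box consists of $\Theta(\nu/\tau)$ tiles. A tile is *good* if it has at least $\nu_0=\lfloor\tau/2\rfloor$ nodes, and *bad* otherwise.

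By Fact 1 applied to their union, $y$ given tiles are all bad with probability at most $e^{-y\tau/8}$. Take $y=\lceil M/\log^3n\rceil$. A given axis-parallel row has at least $y$ bad tiles with probability at most

$$\binom My e^{-y\tau/8}\le\big(e^{1-\tau/8}\log^3n\big)^y\le e^{-y}.$$

There are $dM^{d-1}$ rows, and $M=n^{1/d-o(1)}$. Hence a.a.s. each row has at most $M/\log^3n$ bad tiles.

*The matrix.* Choose $\nu_0$ *relays* in each good tile. Define two undirected graphs:

- $G_1$ joins all pairs of relays in adjacent tiles. Its degrees are at most $2d\nu_0$.
- $G_2$ is built from the trees of Proposition 14. It joins members of the same cluster, heads of parent and child clusters, and leaders of adjacent boxes. It is connected within each box, and its degrees are at most $3\nu$.

By Propositions 13 and 14, both graphs are constructed, in both directions, in $O(\tau)$ slots. With $L_1,L_2$ their Laplacians, put

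$$W=I-\frac{L_1}{8d\nu_0}-\frac{L_2}{12\nu}.$$

This matrix is symmetric and stochastic with diagonal at least $1/2$. It is therefore positive semidefinite.

*Local differences.* Fix a vector $z$ and let $\mathcal E=z^{\rm T}(I-W)z$. For a box $B$, let $\omega_B$ be the largest $(z_i-z_{i'})^2$ with $i$ in $B$ and $i'$ in $B$ or an adjacent box. Such nodes are joined in $G_2$ by a simple path of at most $4\nu$ edges within those boxes. Each edge is used in this way for at most $2d+1$ boxes $B$. The Cauchy–Schwarz inequality gives

$$\sum_B\omega_B\le C\nu\,z^{\rm T}L_2z\le C\nu^2\mathcal E.\tag{7}$$

For a good tile $Q$, let $\phi(Q)$ be the mean of $z$ over its relays. For a bad tile, let $\phi(Q)$ be the value at the leader of its box. For a pair $e$ of adjacent tiles, let $\Delta_e$ be the difference of their $\phi$-values. Put $R_e=1$ if both tiles are good, and $R_e=\log^3n$ otherwise.

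By convexity, the sum of $\Delta_e^2$ over pairs of good tiles is at most $\nu_0^{-2}z^{\rm T}L_1z\le C\mathcal E/\tau$. Any pair with a tile in $B$ has $\Delta_e^2\le\omega_B$, and there are $O(\nu/\tau)$ such pairs. By (7), the sum of $\Delta_e^2$ over all pairs is at most $C\nu^3\mathcal E/\tau$. Together these bounds give

$$\sum_e\Delta_e^2/R_e\le C\mathcal E/\tau.$$

*Global variance.* The $R_e$ along a row sum to at most $3M$. By Cauchy–Schwarz, any two values of $\phi$ on a row have squared difference at most $3M\sum\Delta_e^2/R_e$, where the sum runs over that row. Fact 2 yields

$$\sum_Q(\phi(Q)-\bar\phi)^2\le3M^2\sum_e\Delta_e^2/R_e\le CM^2\mathcal E/\tau.\tag{8}$$

For a node $i$ and a tile $Q$ in the same box $B$, we have $(z_i-\bar\phi)^2\le2\omega_B+2(\phi(Q)-\bar\phi)^2$. Average this over the tiles of $B$ and sum over all nodes. By (7) and (8),

$$\sum_i(z_i-\bar\phi)^2\le4\nu\sum_B\omega_B+C\tau\sum_Q(\phi(Q)-\bar\phi)^2\le C(\nu^3+M^2)\mathcal E.$$

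The left side is at least $\|z-Az\|_2^2$. Since $\nu^3\le M^2\le(n/\tau)^{2/d}$, the bound on the gap follows. ∎

### B. Convergence without Symmetry

Without symmetry, the limit comes from the distance over which a schedule can move the values. Let $\Gamma=\sup_t\max(\|W^t\|_1,\|W^t\|_\infty)$. For nonnegative $W$ we have $\Gamma=1$.

**Proposition 21.** A.a.s., every $W$ with finite mixing time satisfies $T_{\rm mix}(\epsilon;W)\ge c\,\Gamma^{-2}(n/T^*(W))^{1/d}$.

*Proof:* Start from $z(0)=g$, so that $f^{\rm T}z(0)=\|g\|_2^2\ge n/50$. At time $k=T_{\rm mix}$ we have $\|z(k)\|_1\le2\epsilon\|g\|_1\le\epsilon n$, and so $|f^{\rm T}z(k)|\le n/100$. The columns of $W$ sum to one, and hence

$$\big|f^{\rm T}z(t+1)-f^{\rm T}z(t)\big|=\Big|\sum_jz_j(t)\sum_iw_{ij}(f_i-f_j)\Big|\le\Gamma^2\sum_j\ell_j .$$

By Hölder's inequality and Proposition 10, $\sum_j\ell_j\le Cn(T^*/n)^{1/d}$. Summing over $t<k$ proves the claim. ∎

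A nearly matching nonnegative design follows from the lifting idea of [17], applied to wireless consensus in [18]. We let different nodes play the roles of the lifted states.

**Proposition 22.** A.a.s., some doubly stochastic $W$ has $T_{\rm slots}(\epsilon;W)=O(n^{1/d}(\log n)^{2-1/d})$.

*Proof:* Let $M=2^J$. In each box choose $d$ disjoint groups of $\lfloor\nu/(2d+2)\rfloor$ nodes, and call the remaining nodes *idle*. Each group, and the idle set, contains at least a constant fraction of the box. Let $\Pi$ be a permutation that fixes the idle nodes and maps group $a$ of each box onto group $a$ of the next box along axis $a$.

Consider the walk that applies $\Pi$ with probability $1-1/M$, and otherwise *jumps* to a uniform node of its current box. Its matrix $W$ is doubly stochastic. Proposition 13 gives $T^*(W)=O(\log n)$.

Put $K=(d+2)M$. Fix a starting node, a target $i$, and integers $1\le t_0\le M$ and $K-M<t_1\le K$. Let $i'=\Pi^{-(K-t_1)}(i)$. Consider the trajectories that make only the following $d+2$ jumps:

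1. At step $t_0$, jump into group 1.
2. For $a=1,\dots,d$, follow $\Pi$ for at most $M-1$ steps, until box coordinate $a$ agrees with that of $i'$. Then jump into group $a+1$, or to an idle node if $a=d$. This finishes by step $(d+1)M<t_1$.
3. At step $t_1$, jump to $i'$.

These trajectories are at $i$ at time $K$. Their total probability is at least $c(1-1/M)^KM^{-(d+2)}/\nu$, and $(1-1/M)^K$ is bounded below. The $M^2$ choices of $(t_0,t_1)$ give disjoint events. Hence every entry of $W^K$ is at least $c/(M^d\nu)=c/n$.

The total variation distance thus contracts by a factor $1-c$ every $K$ steps. So $T_{\rm mix}=O(M\log n)$, where $M=\Theta((n/\log n)^{1/d})$. ∎

### C. Rate of Convergence with Restricted Weights

*1) Slot mixing time:* We combine these bounds with the minimum schedule length.

**Theorem 23.** In the model of Section III, let $\epsilon=n^{-\delta}$ with $\delta>0$ fixed. The following hold a.a.s.

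(a) The minimum of $T_{\rm slots}$ over symmetric real matrices with $W\mathbf 1=\mathbf 1$ is

$$\Theta(n)\quad\text{if }d\le2,\qquad\Theta\big(n^{2/d}(\log n)^{3/2-1/d}\big)\quad\text{if }d\ge3.$$

Symmetric nonnegative matrices attain these orders.

(b) The minimum over doubly stochastic matrices is $\Omega(n^{1/d}(\log n)^{(d-1)/(2d)})$ and $O(n^{1/d}(\log n)^{2-1/d})$.

*Proof:* (a) The matrix $A$ needs one iteration and at most $n$ slots, which gives the upper bound for $d\le2$. For $d\ge3$, use Proposition 20. Since $\|W^t-A\|_1\le\sqrt n\,\mu_2^t$, we get $T_{\rm mix}=O((n/\tau)^{2/d}\log n)$. Multiplying by $T^*=O(\tau)$ gives the upper bound.

For the lower bound, use Proposition 19 to choose $c_1>0$ such that $T^*\le c_1n$ implies $\mu_2\ge1/2$. If $T^*>c_1n$, then $T_{\rm slots}>c_1n$, which suffices in every dimension. Otherwise (6) gives

$$T_{\rm mix}\ge\frac{\log(1/(2\epsilon))}{2(1-\mu_2)},\qquad\text{so}\qquad T_{\rm slots}\ge c\,T^*\,(n/T^*)^{\min(1,2/d)}\log n .$$

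This is $\Omega(n)$ for $d\le2$. For $d\ge3$, substitute $T^*\ge c\sqrt{\log n}$ from Theorem 16(a).

(b) Proposition 21 with $\Gamma=1$ gives $T_{\rm slots}\ge cn^{1/d}(T^*)^{1-1/d}$. Substitute the same bound on $T^*$. The upper bound is Proposition 22. ∎

*2) The importance of signed, asymmetric weights:* Theorem 23(a) improves on (1) by a power of $\log n$, and shows that no symmetric design improves further in order. Dropping symmetry alone still leaves a polynomial time. Proposition 21 also identifies the price of Theorem 17: any design with polylogarithmic slot mixing time has $\Gamma\ge n^{1/(2d)-o(1)}$. Polynomially large transients are thus unavoidable at this speed.

## VI. Conclusions

We found the optimal slot mixing time of fixed-weight consensus for uniformly random nodes in the uniform-power physical model. With real weights designed from the node positions, it is $\Theta(\log^2n)$ in every fixed dimension. A hierarchy of long links attains this order with exact averaging, and the conflict between short schedules and short paths rules out anything faster. With symmetric or nonnegative weights, the time is polynomial in $n$ for every topology.

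Two questions remain open here: the exact logarithmic factor for nonnegative weights when $d\ge2$, and the optimum for a fixed matrix when the nodes may control their power.
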